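# Weak Resilience in Collaborative Optimization: The Round Complexity Without a Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report studies how many rounds are needed for Byzantine fault-tolerant collaborative optimization without a trusted server. Each of $n$ agents has a non-negative convex cost function on $\mathbb R^d$, every sum of these functions has a minimum in the unit cube, and up to $t<n/3$ agents are faulty. An algorithm is $(u,t)$-weak resilient if, after $u$ non-faulty agents are discarded, the others incur at most the optimal aggregate cost of all the non-faulty agents. Gupta and Vaidya achieve $u=t$ with a server, which can be simulated in $t+1$ rounds.

We consider deterministic algorithms in a synchronous complete network whose outputs need only agree to within $\epsilon$. For $d\ge2$ and $\epsilon<1/6$, we show that $u=t$ still requires $(t+1)/3$ rounds, even for least-squares regression. More generally, let $t\le u<n-t$, and let $\epsilon=1/m$ for an integer $m>t^2$. We prove that the optimal number of rounds is, up to absolute constant factors, $\max\{0,\ t^2/u-t/d\}$ plus the number needed for approximate agreement on one bit. The latter is at most $\lceil\log_2 m\rceil$.

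## 1 Introduction

In collaborative optimization, agents $1,\dots,n$ hold cost functions $f_1,\dots,f_n$ on $\mathbb R^d$ and seek a point of small aggregate cost. For instance, $f_i(x)$ may be the error of a model $x$ on the data of agent $i$. Su and Vaidya [2] initiated the study of this problem when up to $t$ agents are Byzantine faulty, that is, free to deviate from the algorithm in any way.

Gupta and Vaidya [1] distinguish two cases. If the cost functions have a property called $2t$-redundancy, then the aggregate cost of the non-faulty agents can be minimized exactly. If the cost functions are independent but non-negative, then a guarantee called *$(t,t)$-weak resilience* is still achievable. Their algorithms run on a trusted server, and they carry them over to a peer-to-peer network by Byzantine broadcast, which takes $t+1$ rounds [4].

In the redundant case this simulation is unnecessary. The proof in [1, Section 2.1] shows that the possible outputs of the server are exactly the minimum points of the non-faulty aggregate cost. Thus, after one round in which the cost functions are exchanged, each agent can act as its own server and select the minimum point of least norm.

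This report asks how far the simulation can be improved in the independent case. We allow two relaxations: the outputs need only be close to each other, and more than $t$ non-faulty agents may be discarded.

### 1.1 System architecture

The agents form a complete network and communicate in synchronous rounds. In a round, each agent may send a message to every other agent, and the receiver knows who sent it. Throughout, $t\ge1$ and $n>3t$. In a given execution, $S$ denotes the set of non-faulty agents, so $|S|\ge n-t$.

Algorithms are deterministic and run for at least one round. As in [1], a message may contain the full description of a cost function. We do not restrict message size or local computation. The norm $\|\cdot\|$ is the maximum norm, and $x[a]$ is the $a$-th coordinate of $x$.

### 1.2 Weak resilience without a server

The following assumption fixes the scale against which disagreement is measured.

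**Assumption 1.** The true cost functions $f_i:\mathbb R^d\to\mathbb R$ are convex and non-negative. Every sum of them has a minimum point in $W=[0,1]^d$.

> **Definition 1 ($(u,t)$-weak resilience with $\epsilon$-agreement).** A point $x$ is *$u$-acceptable* if there is a set $\widehat S\subseteq S$ with $|\widehat S|\ge|S|-u$ and
> $$\sum_{i\in\widehat S}f_i(x)\ \le\ \min_{y\in\mathbb R^d}\sum_{i\in S}f_i(y).\tag{1}$$
> An algorithm is *$(u,t)$-weak resilient with $\epsilon$-agreement* if, in every execution satisfying Assumption 1, each agent $i\in S$ outputs a $u$-acceptable point $x_i$, and $\|x_i-x_j\|\le\epsilon$ for all $i,j\in S$.

Inequality (1) is the condition of [1], applied to each output separately. We consider $u<n-t$, which ensures that $\widehat S$ is non-empty.

Our benchmark is the simplest approximate agreement problem.

> **Definition 2 (bit agreement).** In *bit agreement with precision $\eta$*, each non-faulty agent starts with a bit and outputs a number in $[0,1]$. The outputs differ by at most $\eta$. If all the non-faulty agents start with the same bit, they all output that bit. For an integer $m\ge2$, let $\rho(m)$ be the least number of rounds in which precision $1/m$ is achievable, for the given $n$ and $t$.

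It is known that $\rho(m)\le\lceil\log_2m\rceil$ [6]. Our main result, Theorem 3, states that for $t\le u<n-t$ and $\epsilon=1/m$ with $m>t^2$, the optimal number of rounds for Definition 1 is
$$\Theta\left(\max\left\{0,\ \frac{t^2}{u}-\frac td\right\}+\rho(m)\right).$$
In particular, the guarantee $u=t$ of [1] takes logarithmically many rounds when $d=1$, but a number linear in $t$ when $d\ge2$.

### 1.3 Prior Work

Subsequent work on approximate resilience by Liu, Gupta and Vaidya, 2021 [3] also reaches the peer-to-peer architecture through Byzantine broadcast. We know of no earlier round bounds for weak resilience beyond those inherited from agreement problems. Identical outputs require $t+1$ rounds [5], and approximately equal outputs are subject to the sublogarithmic lower bounds of Fekete, 1990 [7].

Mendes, Herlihy, Vaidya and Garg, 2015 [8] studied approximate agreement inside the convex hull of the non-faulty input vectors. Függer and Nowak, 2018 [9], Melnyk, 2026 [10], and Milentijević and Schmid, 2026 [11] obtain geometric convergence under convex hull or ball validity. Our lower bound shows that a convergence rate independent of $t$ is impossible under $(t,t)$-weak resilience when $d\ge2$. Tseng and Vaidya, 2014 [12] found a conflict between approximate agreement and a different optimality condition in asynchronous systems.

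The closest lower bounds concern $k$-set agreement, which needs $\lfloor t/k\rfloor+1$ rounds under crash faults [13]. Mendes and Herlihy [15] treat Byzantine faults, and Alistarh, Ellen and Rybicki, 2021 [16] relate approximate agreement on cycles to $2$-set agreement. From this literature we take the idea of preserving topological connectivity by spending a few faults per round [13, 14]. Faulty agents that follow an algorithm on false inputs are modelled topologically in [17].

The new difficulty is that the acceptable points form a star-shaped set around a true minimum, so there is no hole in the output space to exploit. The obstruction has to come from uncertainty about which agents hold false cost functions. Those agents share one fault budget with the agents that preserve connectivity.

Our algorithm uses the gradecast of Feldman and Micali [18], the plurality rule with exclusion of detected faults of Ben-Or, Dolev and Hoch [19], and the level-set interpolation of Lovász [20].

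**Outline of the report:** Section 2 proves the lower bound. Section 3 presents the algorithm. Section 4 shows that the two match, and Section 5 summarizes the results.

## 2 A Lower Bound on the Number of Rounds

We begin with some topological tools. For a finite partially ordered set $Q$, let $\langle Q\rangle$ be the simplicial complex whose simplices are the chains of $Q$. The *top* of a simplex is its largest element. A space is *$j$-connected* if it is non-empty and every continuous map into it from a sphere of dimension at most $j$ extends to the ball. Thus $(-1)$-connected means non-empty.

The following standard principle follows by induction on the dimension of the simplices.

**Extension principle.** Suppose each simplex $c$ of a finite complex is assigned a $(\dim c-1)$-connected subspace $X_c$ of a space $X$, with $X_{c'}\subseteq X_c$ whenever $c'$ is a face of $c$. Then there is a continuous map from the complex to $X$ that sends each $c$ into $X_c$.

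A *partial assignment* on a finite index set gives each index a value or leaves it blank. We write $q\le q'$ if $q'$ is obtained by filling blanks of $q$. Suppose each index has a designated *default* value. A finite non-empty family of partial assignments is *$j$-flexible* if:

- every member has at most $j$ blanks;
- blanking an entry of a member with fewer than $j$ blanks gives a member;
- overwriting any entry of a member, blank or not, by its default value gives a member.

**Lemma 1.** *If $Q$ is $j$-flexible, then $\langle Q\rangle$ is $(j-1)$-connected.*

Lemma 1 is a variant of known results on whiskered complexes [22]. Appendix A gives a direct proof.

**Theorem 1.** *Let $0\le u<n-t$, let $1\le k\le d$ be an integer, and let $\epsilon<\frac1{k(k+1)}$. If an $R$-round algorithm is $(u,t)$-weak resilient with $\epsilon$-agreement, then*
$$u\ \ge\ kt-(k^2-1)R+k-1.\tag{2}$$
*This holds even if every cost function is known to be the square of an affine function.*

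**Proof.** Let $\Pi$ be such an algorithm. Put
$$r=k-1,\qquad b=t-rR.$$
In the executions below, $r$ agents per round may omit messages, and $b$ further agents may use false cost functions.

The right side of (2) equals $(k+1)b+r-t$, which is negative if $b<0$. We may therefore assume $b\ge0$, and hence $r\le t$. Let
$$N=\min\{n,\ (k+1)b+r\}.$$
Suppose that (2) fails. Since $u<n-t$, we then have
$$u<N-t.\tag{3}$$

**Part I: The cost functions.** Let $\Lambda=\{0,\dots,k\}$ be a set of *labels*. Define
$$\ell_a(x)=x[a]\quad(1\le a\le k),\qquad \ell_0(x)=1-\sum_{a=1}^kx[a].$$
These functions sum to $1$, and each is $k$-Lipschitz. Let $v_0=0$, and let $v_a$ be the $a$-th unit vector for $1\le a\le k$. Then $\ell_c(v_a)=0$ whenever $c\ne a$.

Agents $1,\dots,N$ are *active*. An active agent has a label $a$ and the cost function $\ell_a^2$. The other agents have cost function $0$.

Assumption 1 holds for every labelling. Indeed, a sum $\sum_an_a\ell_a^2$ vanishes at $v_a$ if $n_a=0$. If all the $n_a$ are positive, it is minimized at the point of $\operatorname{conv}\{v_0,\dots,v_k\}$ where $\ell_a$ is proportional to $1/n_a$.

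**Part II: From the algorithm to a continuous map.** A *state* of agent $i$ at time $0$ consists of $i$ and its cost function. A state at time $s+1$ is a pair $(i,H)$, where $H$ consists of the time-$s$ states of $i$ and of the agents it hears from in round $s+1$. We extend $\Pi$ arbitrarily so that it prescribes messages in every state, and an output in every state at time $R$.

Let $P_0$ be the family of partial labellings of the active agents with at most $r$ blanks. We identify a member of $P_0$ with the set of time-$0$ states of all the agents other than the blank ones. This set has at least $n-r$ elements.

Suppose $P_s$ is defined and $\sigma\in P_s$. Let $P(\sigma)$ consist of all the sets $\{(i,H_i):i\in J\}$ such that:

- $J$ is a set of at least $n-r$ agents that have states in $\sigma$;
- each $H_i$ is a subset of $\sigma$ containing the state of $i$;
- $\left|\bigcap_{i\in J}H_i\right|\ge n-r$.

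Let $P_{s+1}=\bigcup_{\sigma\in P_s}P(\sigma)$, ordered by inclusion. Note that $\sigma'\subseteq\sigma$ implies $P(\sigma')\subseteq P(\sigma)$.

Write $|\sigma|=n-r+j$. The members of $P(\sigma)$ are partial assignments $i\mapsto H_i$ on the agents of $\sigma$. With default value $H_i=\sigma$, this family is $j$-flexible. By Lemma 1, $\langle P(\sigma)\rangle$ is $(j-1)$-connected. Also, a simplex of $\langle P_s\rangle$ with top $\sigma$ has dimension at most $j$. The extension principle thus gives a continuous map
$$g_s:\langle P_s\rangle\to\langle P_{s+1}\rangle\qquad(0\le s<R)$$
that sends every simplex with top $\sigma$ into $\langle P(\sigma)\rangle$.

For $\sigma\in P_R$, let $g_R(\sigma)$ be the coordinate-wise median of the outputs of the states in $\sigma$. Extend $g_R$ affinely over each simplex, and put
$$g=g_R\circ\dots\circ g_0:\langle P_0\rangle\to\mathbb R^d.$$

**Claim.** *Let $y$ lie in a simplex of $\langle P_0\rangle$ with top $\sigma_0$. Fill the blanks of $\sigma_0$ with any labels, and let $F$ be any set of at most $b$ agents. Then there is an execution in which $S\cap F=\emptyset$, the agents of $S$ have the resulting cost functions, and every non-faulty output is within $\epsilon$ of $g(y)$.*

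To prove the claim, follow $y$ through the maps $g_s$. We obtain $\sigma_1,\dots,\sigma_R$ with $\sigma_s\in P(\sigma_{s-1})$, such that the image of $y$ in $\langle P_s\rangle$ lies in a simplex with top $\sigma_s$. For $1\le s\le R$, let $K_s$ be the set of agents with no state in $\bigcap_{(i,H_i)\in\sigma_s}H_i$. Then $|K_s|\le r$. Declare the agents in
$$F\cup K_1\cup\dots\cup K_R$$
faulty. There are at most $b+rR=t$ of them.

In round $s$, for each $(i,H_i)\in\sigma_s$, a faulty agent with a state in $H_i$ sends to $i$ the message prescribed by that state. The faulty agents send nothing else. A non-faulty agent lies in no $K_s$. It therefore has a state in each of $\sigma_0,\dots,\sigma_{R-1}$, and that state belongs to every $H_i$ of the following round. By induction on $s$, each non-faulty agent that appears in $\sigma_s$ is in the indicated state after round $s$.

Now consider any $\sigma\in P_R$ with $\sigma\subseteq\sigma_R$. At least $n-r-t>t$ of its states belong to non-faulty agents, and at most $t$ belong to faulty agents. Hence the median $g_R(\sigma)$ lies in the smallest axis-parallel box containing the non-faulty outputs. So does $g(y)$, which is a convex combination of such medians. By $\epsilon$-agreement, the sides of this box have length at most $\epsilon$. This proves the claim.

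**Part III: What weak resilience forces.** Let $\Delta$ be the simplex of probability vectors on $\Lambda$. Define $\psi:\langle P_0\rangle\to\Delta$ by taking $\psi_c(y)$ proportional to
$$\max\{0,\ \ell_c(g(y))-k\epsilon\}.$$
These numbers are not all zero, because $\sum_c\ell_c=1>(k+1)k\epsilon$. Thus $\psi$ is well defined and continuous.

For $B\subsetneq\Lambda$, define two subfamilies of $P_0$:

- $Q_B$ contains the partial labellings that use only labels in $B$.
- $Q_B^+$ contains those that use each label outside $B$ at most $b$ times.

Both families grow with $B$, and $Q_B\subseteq Q_B^+$. If $B\ne\emptyset$, both are $r$-flexible, with any label of $B$ as the default. Moreover, $Q_\emptyset^+$ is non-empty, because $N-r\le(k+1)b$.

Let $\emptyset\ne B\subsetneq\Lambda$. Suppose that either $y\in\langle Q_B\rangle$, or $|B|=k$ and $y\in\langle Q_B^+\rangle$. We show that
$$\psi_c(y)=0\quad\text{for some }c\in B.\tag{4}$$

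Choose a simplex containing $y$ whose top $\sigma_0$ is in the respective family. Let $F$ be the set of agents whose label in $\sigma_0$ is outside $B$. In both cases $|F|\le b$. Fill the blanks with labels from $B$, and take the execution given by the claim.

All the non-faulty cost functions vanish at $v_a$ for $a\notin B$, so the right side of (1) is zero. Let $\widehat x$ be a non-faulty output. The set $S$ contains at least $N-t$ active agents. By (3), the set $\widehat S$ associated with $\widehat x$ contains one of them, whose label is some $c\in B$. Inequality (1) gives $\ell_c(\widehat x)=0$. Hence $\ell_c(g(y))\le k\epsilon$, which proves (4).

**Part IV: A fixed point.** Subdivide $\Delta$ at its barycenter $z$. The simplices of this subdivision are:

- the faces $\Delta_B$ of vectors supported in $B$, for $\emptyset\ne B\subsetneq\Lambda$, of dimension $|B|-1$;
- the cones $C_B=\operatorname{conv}(\{z\}\cup\Delta_B)$, for $B\subsetneq\Lambda$, of dimension $|B|$, where $C_\emptyset=\{z\}$.

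All of them have dimension at most $r$, except the cones with $|B|=k$. By Lemma 1 and the extension principle, there is a continuous map $\varphi$ on the simplices of dimension at most $r$ such that
$$\varphi(\Delta_B)\subseteq\langle Q_B\rangle,\qquad\varphi(C_B)\subseteq\langle Q_B^+\rangle.$$

Consider a remaining cone $C_B$, with $B=\Lambda\setminus\{a\}$. The map $\varphi$ sends its boundary into $\langle Q_B^+\rangle$. By (4), $\psi\circ\varphi$ sends its boundary into
$$Y_a=\{\theta\in\Delta:\ \theta_c=0\text{ for some }c\ne a\}.$$
The set $Y_a$ is star-shaped around the vertex $a$ of $\Delta$. Therefore $\psi\circ\varphi$ extends over $C_B$ with values in $Y_a$. Doing this for every $a$ gives a continuous map $\Psi$ from $\Delta$ to the boundary of $\Delta$.

By Brouwer's theorem, $\Psi(\theta)=\theta$ for some $\theta$. This point lies on the boundary, so its support $B$ is a non-empty proper subset of $\Lambda$. Then $\varphi(\theta)\in\langle Q_B\rangle$, and (4) gives $\theta_c=\Psi_c(\theta)=0$ for some $c\in B$. This contradicts the definition of $B$. $\square$

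Taking $k=1$ shows that $u\ge t$ is necessary for any number of rounds when $\epsilon<1/2$. Taking $k=2$ gives the following corollary.

**Corollary 1.** *If $d\ge2$ and $\epsilon<1/6$, then $(t,t)$-weak resilience with $\epsilon$-agreement requires at least $(t+1)/3$ rounds.*

The proof uses (1) only when its right side is zero. Thus Theorem 1 remains true if that side is multiplied by any finite factor. It also tolerates an additive error $\delta$ in (1), provided that $(k+1)(k\epsilon+\sqrt\delta)<1$. For this, replace $k\epsilon$ by $k\epsilon+\sqrt\delta$ in Part III.

## 3 A Peer-to-Peer Algorithm

The agents may disagree about whose cost functions to use. They can overcome this by averaging several solutions of the algorithm of [1], but each solution in the average may discard $t$ more agents. Our algorithm either reduces the number of solutions to $k$, or exposes many faulty agents. In the second case, each solution discards fewer agents.

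### 3.1 Building blocks

In a *gradecast* [18], a sender distributes a value in three rounds. Each agent obtains a grade in $\{0,1,2\}$, together with a value if the grade is positive. We allow an agent to *reject* the value it receives in the first round. Appendix B recalls the protocol and proves the following properties.

**Lemma 2.** *Gradecast has these properties.*

1. *If the sender is non-faulty and no non-faulty agent rejects its value, then every non-faulty agent obtains that value with grade $2$.*
2. *All non-faulty agents with positive grades obtain the same value. If one of them has grade $2$, then every non-faulty agent has a positive grade.*
3. *A value obtained by a non-faulty agent was received in the first round, and not rejected, by some non-faulty agent.*

Next, suppose that non-negative convex functions $h_j$ are given for all $j$ in a set $U\supseteq S$, with $h_j=f_j$ for $j\in S$. A *view* is a set $V$ with $S\subseteq V\subseteq U$. For a view $V$, let the pair $(A(V),p(V))$ minimize
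$$\sum_{j\in A}h_j(x)\quad\text{over }A\subseteq V,\ |A|=n-t,\ x\in W,$$
with ties broken by a fixed rule. This is the algorithm of [1, Section 3.1], restricted to $V$ and $W$.

**Lemma 3.** *Let $x$ be a convex combination of the points $p(V)$ for $V$ in a family $\mathcal V$ of views. Then there is a subfamily $\mathcal V'$ of at most $d$ views such that $x$ is $u$-acceptable for*
$$u=\sum_{V\in\mathcal V'}\big(|V|-(n-t)\big).$$

**Proof.** Let $x^*\in W$ minimize $\sum_{j\in S}f_j$, with minimum value $v^*$. Every view contains $n-t$ non-faulty agents. By non-negativity,
$$\sum_{j\in A(V)}h_j(p(V))\le v^*.\tag{5}$$

If $x=x^*$, take $\mathcal V'=\emptyset$. Otherwise, follow the ray from $x^*$ through $x$ to its last point in the polytope $\operatorname{conv}\{p(V):V\in\mathcal V\}$. This point lies in a face of dimension at most $d-1$. By Carathéodory's theorem, it is a convex combination of the points $p(V)$ for a subfamily $\mathcal V'$ of at most $d$ views. Hence $x$ is a convex combination of these points and $x^*$.

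Let $\widehat S=S\cap\bigcap_{V\in\mathcal V'}A(V)$. By (5) and non-negativity, the convex function $\sum_{j\in\widehat S}f_j$ is at most $v^*$ at $x^*$ and at each $p(V)$ with $V\in\mathcal V'$. It is therefore at most $v^*$ at $x$. Finally, $S\subseteq V$ gives $|S\setminus A(V)|\le|V|-(n-t)$ for each $V$. $\square$

### 3.2 Algorithm for $(u,t)$-weak resilience

The algorithm has integer parameters $k\ge1$ and $M\ge0$. Put
$$\eta=\frac1{2M+2},\qquad\eta'=\frac1{\lceil4(k+t)/\epsilon\rceil}.$$
Agent $i$ *trusts* agent $j$ as long as every gradecast by $j$ has given $i$ grade $2$. The gradecasts of different senders run in parallel, as do the bit agreements within a step. Each agent $i$ proceeds as follows.

- *Step 1: Distribute the cost functions.* Gradecast $f_i$. Reject any value that is not a non-negative convex function. Let $h_j$ be the value obtained from $j$, if any.

  For each $j$, run bit agreement with precision $\eta$, starting with $1$ exactly when $j$ is trusted. Let $y_{ij}$ be the result, and set $V_i=\{j:y_{ij}>1/2\}$. A set $V$ is called *$s$-plausible for $i$* if
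  $$\{j:y_{ij}>\tfrac12+s\eta\}\ \subseteq\ V\ \subseteq\ \{j:y_{ij}>\tfrac12-s\eta\}.$$

- *Step 2: Reduce the number of views.* In iteration $s=1,\dots,M$, gradecast $V_i$. Reject a value if it is not $s$-plausible for $i$, or if its sender is not trusted. Replace $V_i$ by the most frequent set obtained with a positive grade, breaking ties by a fixed order on sets.

- *Step 3: Agree on weights.* Send $V_i$ to all the agents. Then run the following bit agreements with precision $\eta'$.
  - For each set $V$ of agents, start with $1$ exactly when $V$ was just received from more than $t$ agents. Let $\lambda_{iV}$ be the result.
  - For each agent $j$, start with $1$ exactly when $j$ is trusted. Let $w_{ij}$ be the result.

- *Step 4: Interpolate.* Define
  $$x_i'=\frac{\sum_V\lambda_{iV}\,p(V)}{\sum_V\lambda_{iV}},\qquad x_i''=2\int_{1/2}^1p(\{j:w_{ij}>\gamma\})\,d\gamma,$$
  where the sums range over the sets of positive weight. Let $\beta_i$ be the point of $[0,1]$ nearest to
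  $$1-kM+\sum_j\max\{0,\ 1-2w_{ij}\}.\tag{6}$$
  **Output** $x_i=(1-\beta_i)x_i'+\beta_ix_i''$. When $\beta_i=1$, the point $x_i'$ is not computed.

**Theorem 2.** *Let $1\le k\le d$, $M\ge0$, $\epsilon>0$, and $n>\max\{3,k+1\}\,t$. The above algorithm is $(u,t)$-weak resilient with $\epsilon$-agreement for*
$$u=\max\{kt,\ dt-k(d-k)M\}.$$
*It takes $3M+4+\rho(2M+2)+\rho(\lceil4(k+t)/\epsilon\rceil)$ rounds.*

**Proof.** The number of rounds can be read off the steps. Below, $i$ and $i'$ denote non-faulty agents.

**Part I: All the sets used are views.** Let $U$ be the set of agents whose gradecast in Step 1 gives grade $2$ to some non-faulty agent. By Lemma 2, $S\subseteq U$, and all the non-faulty agents hold the same non-negative convex function $h_j$ for each $j\in U$. They therefore compute the same point $p(V)$ for any view $V$.

We have $y_{ij}=1$ for $j\in S$, and $y_{ij}=0$ for $j\notin U$. Since $M\eta<1/2$, a set that is $s$-plausible for $i$ with $s\le M$ is a view. Since $|y_{ij}-y_{i'j}|\le\eta$, a set that is $s$-plausible for $i$ is $(s+1)$-plausible for $i'$.

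We show by induction that, after $s$ iterations, the non-faulty agents trust each other and each $V_i$ is $s$-plausible for some non-faulty agent. This holds for $s=0$. If it holds for $s$, then no non-faulty agent rejects a non-faulty sender in iteration $s+1$. Properties 1 and 3 of Lemma 2 then give the statement for $s+1$.

Thus each $V_i$ is a view. If $\lambda_{iV}>0$, then some non-faulty agent received $V$ from more than $t$ agents, so $V$ is the final view of a non-faulty agent. Also, $w_{ij}=1$ for $j\in S$ and $w_{ij}=0$ for $j\notin U$. Hence $\{j:w_{ij}>\gamma\}$ is a view for $1/2\le\gamma<1$.

**Part II: Few views, or many exposed agents.** Call a sender *split* in an iteration if it gives a positive grade to one non-faulty agent and grade $0$ to another. By property 2, a split sender loses the trust of every non-faulty agent. By property 3, all its later gradecasts give them grade $0$. So an agent is split at most once.

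Call an iteration *quiet* if it has fewer than $k$ split senders.

*Case 1: No iteration is quiet.* At least $kM$ agents are then trusted by no non-faulty agent. They have $w_{ij}=0$, so (6) gives $\beta_i=1$ for every $i$.

*Case 2: Some iteration is quiet.* In that iteration, let $Z$ be the multiset of values whose senders give positive grades to all the non-faulty agents. Each non-faulty agent obtains $Z$ together with the values of some split senders. Its most frequent set is either the winner in $Z$ or the value of a split sender. Therefore the non-faulty agents hold at most $k$ distinct views after this iteration.

This property persists. Since $|S|\ge n-t>kt$, one of these views is held by more than $t$ non-faulty agents. In the next iteration, the winner at any non-faulty agent has more than $t$ occurrences, so it is already the view of a non-faulty agent.

By the same count, in Step 3 some view has weight $1$ at every non-faulty agent. Hence the vectors $\lambda_i$ are supported on a common family of at most $k$ views, and $\sum_V\lambda_{iV}\ge1$. In particular, every $x_i'$ is well defined in this case.

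**Part III: Weak resilience.** If $\beta_i<1$, we are in Case 2. Then $x_i'$ involves at most $k$ views, each of which contributes at most $t$ to the sum in Lemma 3.

If $\beta_i>0$, the sum in (6) exceeds $kM-1$. Its terms are at most $1$, so at least $kM$ agents have $w_{ij}<1/2$. Every view involved in $x_i''$ then has at most $n-kM$ members, and contributes at most $t-kM$.

Lemma 3 selects at most $d$ views in total. Consequently $x_i$ is $u$-acceptable for
$$u=kt+(d-k)\max\{0,\ t-kM\}=\max\{kt,\ dt-k(d-k)M\}.$$

**Part IV: Agreement.** The vectors $w_i$ and $w_{i'}$ differ in at most $t$ coordinates, and by at most $\eta'$ in each. Their level sets thus coincide outside a set of thresholds $\gamma$ of measure at most $t\eta'$. As $W$ has diameter $1$,
$$\|x_i''-x_{i'}''\|\le2t\eta'.$$
This settles Case 1.

In Case 2, expression (6) gives $|\beta_i-\beta_{i'}|\le2t\eta'$. The vectors $\lambda_i$ and $\lambda_{i'}$ have $\ell_1$-distance at most $k\eta'$, and each has sum at least $1$. After normalization their $\ell_1$-distance is at most $2k\eta'$, so $\|x_i'-x_{i'}'\|\le2k\eta'$. Altogether,
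$$\|x_i-x_{i'}\|\le(2k+4t)\eta'\le\epsilon.\qquad\square$$

## 4 The Optimal Number of Rounds

We need two elementary facts about bit agreement, which are proved in Appendix B.

**Lemma 4.** *For integers $m,m'\ge2$, we have $1\le\rho(m)\le\lceil\log_2m\rceil$ and $\rho(mm')\le\rho(m)+\rho(m')$.*

**Theorem 3.** *Let $n>3t$, let $u$ be an integer with $t\le u<n-t$, and let $\epsilon=1/m$ for an integer $m>t^2$. Let $R^*$ be the least number of rounds of a deterministic algorithm that is $(u,t)$-weak resilient with $\epsilon$-agreement. Put*
$$T=\max\left\{0,\ \frac{t^2}u-\frac td\right\}.$$
*Then*
$$\max\{T/6,\ \rho(m)\}\ \le\ R^*\ \le\ 14\,T+17\rho(m).$$

**Proof.** **Part I: The lower bound.** A weak resilient algorithm solves bit agreement as follows. An agent with bit $c$ uses the cost function $(x[1]-c)^2$, and clips the first coordinate of its output to $[0,1]$. If all the non-faulty bits equal $c$, then (1) forces that coordinate to equal $c$, because $\widehat S\ne\emptyset$. Hence $R^*\ge\rho(m)\ge1$.

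It remains to show that $R^*\ge T/6$ when $T>6$. In that case $u<dt$ and $u<t^2/6$. Let
$$k=\min\{d,\ \lfloor2u/t\rfloor\}.$$
Then $2\le k<t/3$, so $k(k+1)<m$. Theorem 1 gives
$$R^*\ge\frac{kt-u}{k^2-1}.$$
If $k=d$, then $u\ge dt/2$, and
$$R^*\ge\frac{dt-u}{d^2}=\frac u{dt}\,T\ge\frac T2.$$
Otherwise $u<(k+1)t/2$ and $k+1\le3u/t$, so
$$R^*\ge\frac t{2(k+1)}\ge\frac{t^2}{6u}\ge\frac T6.$$

**Part II: The upper bound.** If $u\ge dt$, apply Theorem 2 with $k=1$ and $M=0$. Otherwise $d\ge2$, and we choose
$$k=\min\{\lfloor u/t\rfloor,\ \lfloor d/2\rfloor,\ t\},\qquad M=\left\lceil\frac{dt-u}{k(d-k)}\right\rceil.$$
Since $kt\le u<n-t$, Theorem 2 applies, and it discards at most $u$ agents. The inequality $kt\le u$ also gives $M\le\lceil t/k\rceil$. There are three possibilities.

- If $k=t$, then $M=1$.
- If $k=\lfloor u/t\rfloor$, then $k(d-k)\ge\frac u{2t}\cdot\frac d2=\frac{ud}{4t}$.
- If $k=\lfloor d/2\rfloor$, then $k(d-k)\ge\frac{2d^2}9\ge\frac{2ud}{9t}$.

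As $T=t(dt-u)/(ud)$, we obtain $M\le\frac92T+1$ in each case.

For all these choices, $k\le t$ and $M\le t$. Hence both arguments of $\rho$ in Theorem 2 are at most $8tm\le m^5$. By Lemma 4,
$$R^*\le3M+4+10\rho(m)\le14\,T+17\rho(m).\qquad\square$$

## 5 Summary of the Results

The results concern deterministic synchronous algorithms with $n>3t$, under Assumption 1.

- **When $t$ agents may be discarded:** For $d\ge2$ and $\epsilon<1/6$, at least $(t+1)/3$ rounds are needed. The simulation of the server in [1] therefore cannot be shortened by more than a factor of three, even if the outputs need only agree coarsely. For $d=1$ and $\epsilon\le1/2$, Theorem 2 with $k=1$ and $M=0$ takes $O(\log(t/\epsilon))$ rounds.

- **When more agents may be discarded:** For $t\le u<n-t$ and $\epsilon=1/m$ with $m>t^2$, the optimal number of rounds is $\Theta(\max\{0,\ t^2/u-t/d\}+\rho(m))$. The first term vanishes exactly when $u\ge dt$.

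We have not determined the leading constants. Like the algorithm of [1], ours enumerates subsets of agents and is not computationally efficient. The restriction to deterministic algorithms matters, since with private channels randomization allows the server to be simulated in constant expected time [23].

## A Proof of Lemma 1

We use two standard facts [21, Section 10].

- If $\pi:Q\to Q$ is order-preserving and $q\le\pi(q)$ for all $q$, then $\langle Q\rangle$ and $\langle\pi(Q)\rangle$ are homotopy equivalent.
- If two subcomplexes are $(j-1)$-connected and their intersection is $(j-2)$-connected, then their union is $(j-1)$-connected.

**Proof.** We use induction on the number of indices, for all $j$ at once. If there are no indices, $\langle Q\rangle$ is a point. If $j=0$, only non-emptiness is claimed.

Otherwise, fix an index $i$ with default value $o$. Write $q^v$ for $q$ with entry $i$ set to $v$. For each value $v$ that occurs at index $i$, let
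$$Q_v=\{q\in Q:\ \text{entry }i\text{ of }q\text{ is }v\text{ or blank, and }q^v\in Q\}.$$
The map $q\mapsto q^v$ on $Q_v$ satisfies the hypothesis of the first fact. Its image, with index $i$ deleted, is $j$-flexible. By induction, $\langle Q_v\rangle$ is $(j-1)$-connected.

Let $Q_v'$ consist of the members of $Q_v$ that are blank at $i$. With index $i$ deleted, these are exactly the assignments with at most $j-1$ blanks that become members of $Q$ when $v$ is inserted at $i$. This family contains the all-default assignment and is $(j-1)$-flexible. Hence $\langle Q_v'\rangle$ is $(j-2)$-connected.

Every member of $Q$ that is blank at $i$ lies in $Q_o$. A chain whose top has value $v$ at $i$ lies in $Q_v$, by closure under blanking. So the complexes $\langle Q_v\rangle$ cover $\langle Q\rangle$.

Start with $\langle Q_o\rangle$ and add the other complexes one at a time. Each $\langle Q_v\rangle$ meets the union of the earlier ones in exactly $\langle Q_v'\rangle$. The second fact completes the proof. $\square$

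## B Proofs of Lemmas 2 and 4

The protocols below are standard [6, 18]. The proofs are included for completeness.

**Proof of Lemma 2.** In round 1, the sender sends its value to all the agents. In round 2, each agent echoes the received value to all, unless it rejects it. In round 3, an agent that received $n-t$ echoes of one value sends a vote for that value to all. An agent obtains a value with grade $2$ if it receives at least $n-t$ votes for it, and otherwise with grade $1$ if it receives at least $t+1$. If no value has $t+1$ votes, the grade is $0$.

Property 1 is immediate. Any two sets of $n-t$ agents share a non-faulty agent, so the non-faulty agents vote for at most one value. A positive grade requires a non-faulty vote, and hence a non-faulty echo. This gives property 3 and the first half of property 2. Grade $2$ requires at least $n-2t>t$ non-faulty votes, which reach every agent. This gives the second half. $\square$

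**Proof of Lemma 4.** The bound $\rho(m)\ge1$ holds because algorithms run for at least one round.

For the upper bound, the agents exchange their current numbers in each round, treating missing values as $0$. Each agent removes the $t$ largest and $t$ smallest values, and moves to the midpoint of the remaining range. These ranges lie within the range of the non-faulty numbers. Since $|S|\ge2t+1$, they all contain the $(t+1)$-th smallest non-faulty number. Thus each round at least halves the spread.

For the last inequality, first run bit agreement with precision $1/m$, and let $y_i$ be the result at agent $i$. For $a=1,\dots,m$ in parallel, run bit agreement with precision $1/m'$, starting with $1$ exactly when $y_i\ge a/m$. Output the average of the $m$ results. A common initial bit is preserved. The non-faulty agents start with different bits in at most one of the $m$ instances, so their averages differ by at most $1/(mm')$. $\square$
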